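\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Kstar}{K^{\star}}
\newcommand{\Qs}{\mathcal{Q}}
\newcommand{\Qn}{\mathcal{Q}_0}
\newcommand{\Ys}{\mathcal{Y}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\supp}{\operatorname{supp}}

\title{The Certification Exponent from One Inequality:\\
A Short Proof That the Plug-in Kelly Certifier Is Instance-Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{wang} determined how many logged episodes it takes to certify, with error
probability $\delta$, that a target policy beats a known history-dependent logger. Every
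sound rule needs $\log(1/\delta)/\Kstar$ episodes on average, a projected plug-in Kelly
certifier matches this to first order, and a backward induction tells when $\Kstar$ is
finite. We give a short proof of this theorem, for the same certifier and under the same
hypotheses. The first-order condition for maximizing an expected logarithm, used three
times, shows that the bet fitted to an estimate $p$ of the logged law $P$ grows at rate at
least $\Kstar-\KL(P\|p)$. One Chernoff bound and optional stopping finish the argument.
No continuity of the optimal bet and no formula for the projection are needed. The proof
also lowers the remainder in the expected stopping time from
$O(\sqrt{\log(1/\delta)\log\log(1/\delta)})$ to $O(\sqrt{\log(1/\delta)})$, and a tree
with four leaves shows that this order cannot be improved for this certifier.
\end{abstract}

\noindent\textbf{Keywords:} off-policy evaluation, sequential testing, Kelly betting,
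reverse information projection, plug-in methods

\section{Introduction}
\label{sec:intro}

Consider an analyst who reads episodes generated by a known policy $\mu$ and may at any
moment announce that another policy $\pi$ is better. A false announcement is allowed
probability at most $\delta$, whatever the environment. \citet{wang} showed that the
waiting time is governed by one number, the certification exponent $\Kstar$. It is the KL
divergence from the law $P$ of an episode to the set of laws that $\mu$ generates in
environments where $\pi$ is no better.

The main result of that paper has three parts. Every sound certifier waits at least
$\log(1/\delta)/\Kstar$ episodes on average. If $0<\Kstar<\infty$, a specific plug-in
certifier waits $(1+o(1))\log(1/\delta)/\Kstar$ as $\delta\to0$. The advantage of $\pi$
and a superhedging price determine whether $\Kstar$ is zero, positive and finite, or
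infinite.

Most of the work lies in the second part. The certifier solves two optimization problems
in a row: it projects the empirical law $p$ onto the laws compatible with $\mu$, and then
computes the log-optimal bet $\hat Y$ for the projection $\tilde p$. The original proof
follows the estimation error through both problems. It shows that $\tilde p$ has the right
support and is near $P$, and then that $\hat Y$ is near the optimal bet $Y^\star$. It then
bounds and sums the tail of the stopping time. A second, longer argument gives an explicit
remainder.

Our approach does not ask where either optimizer lies. On the support of $P$ we write
\begin{equation}
\label{eq:factor}
\frac{Y^\star}{\hat Y}\;=\;
\frac{\tilde p\,Y^\star}{P\,\hat Y}\;\cdot\;\frac{p}{\tilde p}\;\cdot\;\frac{P}{p}.
\end{equation}
The first factor has $P$-mean at most one because $\hat Y$ is optimal. The second has
$P$-mean at most one because $\tilde p$ is optimal. Taking logarithms, the fitted bet
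loses at most $\KL(P\|p)$ in growth rate. The tree, the null and the projection have all
dropped out of this bound, which depends only on binomial counts.

\paragraph{Contributions.}
The problem, the certifier and the main theorem are Wang's. We contribute a shorter proof
(Table~\ref{tab:compare}) and a sharper remainder.
\begin{enumerate}
\item We prove the lower bound, the duality and the coverage trichotomy in a few lines
each (Theorems~\ref{thm:lower} and~\ref{thm:duality} and
Proposition~\ref{prop:trichotomy}). These are Theorems~4.1 and~4.3 and Proposition~4.9 of
\citet{wang}.
\item We prove that the plug-in certifier is sound, grows at rate $\Kstar$ almost surely,
and stops after $\log(1/\delta)/\Kstar+O(\sqrt{\log(1/\delta)})$ episodes on average
(Theorem~\ref{thm:plugin}). This single argument gives all of Wang's Theorem~5.1 and
improves the order of the remainder in Theorem~5.2(ii) there.
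\item Wang's Conjecture~5.3 proposes, in its first half, a remainder
$O(\log\log(1/\delta))$ for the plug-in. We show that this fails for the certifier as
stated and holds once its shrinkage is changed (Proposition~\ref{prop:second}).
\end{enumerate}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:setting} fixes
notation. Sections~\ref{sec:exponent} and~\ref{sec:plugin} contain the complete proof of
the main theorem. Section~\ref{sec:second} and the appendix concern only the conjecture.

\begin{table}[t]
\centering\small
\caption{What each step of the main theorem uses.}
\label{tab:compare}
\smallskip
\begin{tabular}{p{0.17\linewidth}p{0.44\linewidth}p{0.29\linewidth}}
\toprule
Step & \citet[Appendices B--D, F]{wang} & This paper\\
\midrule
Lower bound & Truncation, Wald's identity, data processing, a limit
 & Jensen and Wald's identity\\
Duality & Lagrangian dual under a refined Slater condition; two linear programs when
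 $\Kstar=\infty$ & Lemma~\ref{lem:foc} and Farkas' lemma\\
Coverage & Linear programming duality & A telescoping sum\\
Loss of the fitted bet & Support and $\ell_1$ error of the projection; a qualitative and
 a quantitative continuity argument & Lemma~\ref{lem:foc} twice, through
 \eqref{eq:factor}\\
Stopping time & Concentration of both counts and wealth, then a tail sum; done once for
 the rate and again for the remainder & One Chernoff bound and optional stopping\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}
\label{sec:related}

The individual tools below are classical. What we add is their combination, which removes
the stability analysis from the proof.

\paragraph{Log-optimal portfolios and information projections.}
Lemma~\ref{lem:foc} is the Kuhn--Tucker condition for log-optimal portfolios
\citep{algoet}. For a convex set of laws it is the basic inequality of the reverse
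information projection \citep{csiszar,li}. \citet{grunwald} and \citet{larsson} use it to
build optimal e-variables, and our proof of duality follows them. \citet{degenne} prove a
more general duality for nulls defined by finitely many constraints. The closest
antecedent of our key estimate, Lemma~\ref{lem:loss}, is due to \citet{barron}: a portfolio
optimized for a wrong law loses at most the KL divergence to that law. This accounts for
the first factor of \eqref{eq:factor}. The second factor expresses the known fact that a
reverse projection onto a convex set does not increase the divergence from any member of
the set. For e-variables, a bound of Barron--Cover type also appears in \citet{giuffrida}.

\paragraph{Expected stopping times.}
Our proof of the lower bound is the argument of \citet{wald}. Applying optional stopping
to a test built from nonanticipating estimates goes back to \citet{robbins}; see also
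\citet{lorden}. \citet{agrawal} and \citet{degenne} prove that first-order optimal tests
exist for very general nulls. Existence is less than Wang's theorem asserts, since that
theorem concerns one given algorithm. For a given wealth process, \citet{agrawal} and
\citet{waudby} derive optimality from conditions on its growth or on its portfolio regret.
For the projected plug-in those conditions would still have to be verified, and
controlling its growth is the hard part of the original proof.

\paragraph{Superhedging.}
The telescoping sum in Section~\ref{sec:coverage} is a finite-tree form of the
decomposition of \citet{elkaroui}. \citet[Section~7]{wang} uses the same device for
another purpose, to certify without enumerating the tree.

\section{Setting}
\label{sec:setting}

We keep the model of \citet{wang}.

\paragraph{Logged trees.}
An episode is a path from the root to a leaf of a finite tree, and $\J$ is the set of
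leaves. At an \emph{environment node} $h$ an outcome $o$ leads to the child $ho$. At an
\emph{action node} $h$ an action $a$ leads to the child $ha$, and the logger picks it with
known probability $\mu(a\mid h)>0$. We write $h\preceq j$ if the path to $j$ passes
through $h$. Given a reward $R$ on leaves and a target policy $\pi$, put
$W(j)=\prod_{ha\preceq j}\pi(a\mid h)/\mu(a\mid h)$ and $X=(W-1)R$. Functions on $\J$ are
identified with vectors. For a law $p$ on $\J$ we write
$\E_pf=\sum_{j\in\supp p}p_jf_j$, and $\log0=-\infty$.

\paragraph{Environments and logged laws.}
An environment is any choice of outcome distributions at the environment nodes. Together
with $\mu$ it induces a law $q$ on $\J$, and $\E_qX$ is the value of $\pi$ minus the value
of $\mu$ in that environment. Let $\Qs$ be the set of these laws. With
$q(h)=\sum_{j\succeq h}q_j$, a law $q$ lies in $\Qs$ exactly when
$q(ha)=\mu(a\mid h)q(h)$ at all action nodes: given these equations, take the outcome
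probabilities $q(ho)/q(h)$ wherever $q(h)>0$. The equations say that $B^\top q=0$, where
$B$ maps stakes $\nu(h,a)$ to the payoff
\[
(B\nu)_j=\sum_{ha\preceq j}\Bigl[\nu(h,a)-\sum_{a'}\mu(a'\mid h)\,\nu(h,a')\Bigr].
\]
Hence $\Qs$ and the null $\Qn=\{q\in\Qs:\E_qX\le0\}$ are compact and convex. Uniform
outcomes give a law in $\Qs$ with full support.

\paragraph{Certifiers and bets.}
The episodes $j_1,j_2,\dots$ are i.i.d.\ from an unknown $P\in\Qs$. We use the same symbol
for a law and for its i.i.d.\ product. A \emph{certifier} is a stopping time $\tau$, which
may use independent randomization. For $\delta\in(0,1)$ it is \emph{$\delta$-sound} if
$q(\tau<\infty)\le\delta$ for all $q\in\Qn$. The \emph{certification exponent} of a law
$p$ is
\[
\Kstar(p)=\inf_{q\in\Qn}\KL(p\|q),\qquad \inf\emptyset=\infty .
\]
By compactness and lower semicontinuity, a finite infimum is attained at some
\emph{least-favourable law} $q^\star$. We abbreviate
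\[
\Kstar=\Kstar(P),\quad \Delta=\E_PX,\quad S=\supp P,\quad
P_{\min}=\min_{j\in S}P_j,\quad L=\log(1/\delta).
\]
The set $\Ys$ of \emph{feasible bets} consists of the vectors $Y=1+\lambda X+B\nu$ with
$\lambda\ge0$ that are nonnegative on all of $\J$. It is convex and contains the constant
$1$, and
\begin{equation}
\label{eq:evar}
\E_qY=1+\lambda\E_qX\le1\qquad(Y\in\Ys,\ q\in\Qn).
\end{equation}

\paragraph{Textbook facts.}
Besides Jensen's inequality, Wald's identity and optional stopping at bounded times, we
use only the following.
\begin{itemize}
\item \emph{Farkas' lemma.} If $w^\top q\le0$ for all vectors $q\ge0$ with
$X^\top q\le0$ and $B^\top q=0$, then $w\le\lambda X+B\nu$ for some $\lambda\ge0$ and
$\nu$.
\item \emph{Ville's inequality.} A nonnegative supermartingale started at $1$ reaches
$1/\delta$ with probability at most $\delta$.
\item \emph{Chernoff's bound.} A binomial variable $Z$ with mean $z$ satisfies
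$\Pr(|Z-z|>\eta z)\le2e^{-\eta^2z/3}$ for $0<\eta\le1$.
\item \emph{The martingale strong law.} If the increments of a martingale $N_n$ are
bounded by constants $c_t$ with $\sum_tc_t^2/t^2<\infty$, then $N_n/n\to0$ almost surely.
\end{itemize}

\section{The certification exponent}
\label{sec:exponent}

\subsection{Lower bound}

\begin{theorem}[Lower bound]
\label{thm:lower}
If a stopping time $\tau$ has $\E_P\tau<\infty$ and a law $q$ has $\KL(P\|q)<\infty$, then
\[
q(\tau<\infty)\ge\exp\bigl(-\E_P[\tau]\,\KL(P\|q)\bigr).
\]
In particular, every $\delta$-sound certifier has $\E_P\tau\ge L/\Kstar$, where
$L/0=\infty$.
\end{theorem}

\begin{proof}
Let $\Lambda_n=\sum_{t\le n}\log(P_{j_t}/q_{j_t})$. Counting only sequences in $S^n$ gives
$q(\tau=n)\ge\E_P[e^{-\Lambda_n}\1\{\tau=n\}]$. Sum over $n$, then apply Jensen's
inequality and Wald's identity:
\[
q(\tau<\infty)\ge\E_Pe^{-\Lambda_\tau}\ge e^{-\E_P\Lambda_\tau}
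=e^{-\E_P[\tau]\KL(P\|q)}.
\]
The last claim is trivial if $\Kstar$ or $\E_P\tau$ is infinite. Otherwise $q=q^\star$
gives $\Kstar\E_P\tau\ge L$.
\end{proof}

Wang also records a fixed-sample version, whose proof is already one line. For a test on
$n$ episodes with level $\delta$ and power at least $1-\beta>\delta$, data processing
gives $n\Kstar\ge\KL(\mathrm{Bern}(1-\beta)\|\mathrm{Bern}(\delta))\ge(1-\beta)L-\log2$.

\subsection{Duality: the optimal bet}

We apply the next lemma three times, to the convex sets $\Qn$, $\Ys$ and $\Qs$.

\begin{lemma}[First-order condition]
\label{lem:foc}
Let $p$ be a law and let $\mathcal C\subseteq[0,\infty)^{\J}$ be convex. Suppose $y$
maximizes $\E_p\log y$ over $\mathcal C$, with a finite value. Then $y>0$ on $\supp p$,
and $\E_p[z/y]\le1$ for every $z\in\mathcal C$.
\end{lemma}

\begin{proof}
Finiteness gives positivity. On $[0,1]$, the function
$\epsilon\mapsto\E_p\log(y+\epsilon(z-y))$ is largest at $0$, where its derivative is
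$\E_p[z/y]-1$.
\end{proof}

\begin{theorem}[Duality]
\label{thm:duality}
Let $p$ be any law with $\Kstar(p)<\infty$, and let $q^\star$ be least favourable for $p$.
There is a feasible bet $Y^\star=1+\lambda^\star X+B\nu^\star$ with
$q^\star_jY^\star_j=p_j$ for all $j\in\J$ and $\lambda^\star\E_{q^\star}X=0$. It satisfies
\[
\Kstar(p)=\E_p\log Y^\star=\max_{Y\in\Ys}\E_p\log Y .
\]
\end{theorem}

\begin{proof}
Put $f=p/q^\star$ on $\supp p$ and $f=0$ elsewhere. Since $q^\star$ maximizes
$\E_p\log q$ over $\Qn$, Lemma~\ref{lem:foc} gives $\E_qf=\E_p[q/q^\star]\le1$ for all
$q\in\Qn$. Every nonzero vector $q$ in Farkas' lemma is a positive multiple of a null law,
so that lemma applies to $w=f-1$. It gives $Y^\star=1+\lambda^\star X+B\nu^\star\ge f\ge0$
with $\lambda^\star\ge0$. Now
\[
1=\E_{q^\star}f\le\E_{q^\star}Y^\star=1+\lambda^\star\E_{q^\star}X\le1 ,
\]
so equality holds throughout. Thus $\lambda^\star\E_{q^\star}X=0$ and
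$q^\star Y^\star=q^\star f=p$, whence $\E_p\log Y^\star=\KL(p\|q^\star)$. Finally, every
$Y\in\Ys$ has $\E_p\log(Y/Y^\star)\le\log\E_p[Y/Y^\star]\le\log\E_{q^\star}Y\le0$ by
\eqref{eq:evar}.
\end{proof}

Duality for $\Kstar(P)=\infty$ is part (c) of the next result.

\subsection{Coverage and the three regimes}
\label{sec:coverage}

Define the superhedging price backwards from the leaves. Set $m(j)=-X_j$ at leaves,
$m(h)=\sum_a\mu(a\mid h)m(ha)$ at action nodes and $m(h)=\max_om(ho)$ at environment
nodes. Write $m=m(\mathrm{root})$, and let $G=X+B\nu$ for the stakes $\nu(h,a)=m(ha)$.

\begin{proposition}[Coverage trichotomy]
\label{prop:trichotomy}
We have $m=\max_{q\in\Qs}\E_q[-X]$. Moreover:
\begin{enumerate}
\item[(a)] If $\Delta\le0$, then $\Kstar=0$ and every $\delta$-sound certifier has
$P(\tau<\infty)\le\delta$.
\item[(b)] If $\Delta>0$ and $m>0$, then some null law has full support and
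$0<\Kstar<\infty$.
\item[(c)] If $\Delta>0$ and $m\le0$, then no null law has full support and
$\Kstar=\sup_{Y\in\Ys}\E_P\log Y=\infty$. Here $G\ge0$, and the certifier
$\tau=\inf\{t:G(j_t)>0\}$ has $\E_P\tau=1/P(G>0)<\infty$ and $q(\tau<\infty)=0$ for all
$q\in\Qn$.
\end{enumerate}
\end{proposition}

\begin{proof}
Along the path to $j$, the increments of $m(\cdot)$ add up to $-X_j-m$. Those at action
nodes add up to $(B\nu)_j$. Therefore
\[
G_j=-m+\sum_{ho\preceq j}\bigl[m(h)-m(ho)\bigr]\ \ge\ -m .
\]
Every $q\in\Qs$ thus has $\E_qX=\E_qG\ge-m$. Equality holds for the law $q^-$ of an
environment that always picks a maximizing outcome. This proves the first claim.

(a) Here $P$ is itself a null law.

(b) Since $\E_{q^-}X<0$, mixing $q^-$ with a small amount of a full-support law in $\Qs$
gives a full-support null law. So $\Kstar$ is finite. It is positive because
$q^\star\ne P$.

(c) Here $G\ge0$. A null law has $\E_qG\le0$ and hence $q(G>0)=0$, while
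$\E_PG=\Delta>0$ gives $P(G>0)>0$. So every null law vanishes somewhere on $S$, and
$\Kstar=\infty$. For the same reason $\tau$ is almost surely infinite under every null law
and geometric under $P$. The bets $1+kG$ with $k\ge0$ are feasible, and
$\E_P\log(1+kG)\to\infty$ as $k\to\infty$.
\end{proof}

\section{Achieving the exponent}
\label{sec:achieve}

\subsection{The projected plug-in certifier}
\label{sec:plugin}

Given a law $p$ on $\J$, its \emph{plug-in bet} $\hat Y$ is defined by
\[
\tilde p\in\operatorname*{arg\,min}_{q\in\Qs}\KL(p\|q),\qquad
\hat Y\in\operatorname*{arg\,max}_{Y\in\Ys}\E_{\tilde p}\log Y,
\]
with ties broken in any way. The minimum is finite and attained, because $\Qs$ is compact
and contains a full-support law. If $0<\Kstar<\infty$, then $\Qn$ also contains a
full-support law (Proposition~\ref{prop:trichotomy}). In that case
$\Kstar(\tilde p)<\infty$, and the maximum is attained by Theorem~\ref{thm:duality}. In the
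other regimes we set $\hat Y=1$ whenever no maximizer exists.

\begin{lemma}[Loss of the plug-in bet]
\label{lem:loss}
Let $P\in\Qs$ have $\Kstar<\infty$. For every law $p$, the plug-in bet satisfies
\[
\E_P\log\hat Y\ \ge\ \Kstar-\KL(P\|p).
\]
\end{lemma}

\begin{proof}
If no maximizer exists, then $\Kstar=0$ and $\hat Y=1$, so the claim holds. We may also
assume $p>0$ on $S$, since otherwise $\KL(P\|p)=\infty$. Let $Y^\star$ be the optimal bet
for $P$. The law $\tilde p$ maximizes $\E_p\log q$ over $\Qs$, which contains $P$. The bet
$\hat Y$ maximizes $\E_{\tilde p}\log Y$ over $\Ys$, which contains $1$ and $Y^\star$. By
Lemma~\ref{lem:foc}, first $\tilde p$ and then $\hat Y$ are positive on $S$, and
\[
\E_P\Bigl[\frac{p}{\tilde p}\Bigr]=\E_p\Bigl[\frac{P}{\tilde p}\Bigr]\le1,
\qquad
\E_P\Bigl[\frac{\tilde p\,Y^\star}{P\,\hat Y}\Bigr]
\le\E_{\tilde p}\Bigl[\frac{Y^\star}{\hat Y}\Bigr]\le1 .
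\]
By Jensen's inequality, the first two terms on the right of
\[
\Kstar-\E_P\log\hat Y=\E_P\log\frac{Y^\star}{\hat Y}
=\E_P\log\frac{\tilde p\,Y^\star}{P\,\hat Y}+\E_P\log\frac{p}{\tilde p}+\KL(P\|p)
\]
are therefore at most $0$.
\end{proof}

We now state Algorithm~1 of \citet{wang}. Fix $\gamma\ge1$ and integer refit times
$1\le r_1<r_2<\cdots$ with $r_{k+1}\le\gamma r_k+1$. For $t\le r_1$ put $\hat Y_t=1$. For
$t>r_1$, let $n_t$ be the largest refit time below $t$, let $\hat p_t$ be the empirical law
of the first $n_t$ episodes, and let $\hat Y_t$ be its plug-in bet. The shrunken bet, the
wealth and the certifier are
\[
Y_t=t^{-1/2}+(1-t^{-1/2})\,\hat Y_t,\qquad M_n=\prod_{t\le n}Y_t(j_t),\qquad
\tau_\delta=\inf\{n:M_n\ge1/\delta\}.
\]

\begin{theorem}[Instance-optimality of the plug-in]
\label{thm:plugin}
The certifier $\tau_\delta$ has the following properties.
\begin{enumerate}
\item[(i)] It is $\delta$-sound.
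\item[(ii)] If $\Kstar<\infty$, then $n^{-1}\log M_n\to\Kstar$ almost surely under $P$.
\item[(iii)] If $0<\Kstar<\infty$, then for every $\delta\in(0,1)$,
\[
\frac{L}{\Kstar}\ \le\ \E_P\tau_\delta\ \le\
\biggl(\sqrt{\frac{L+C}{\Kstar}}+\frac{6}{\Kstar}\biggr)^{2},
\]
where the constant $C$, given in \eqref{eq:C}, does not depend on $\delta$. In particular,
$\E_P\tau_\delta=L/\Kstar+O(\sqrt L)$ as $\delta\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Each $Y_t$ is a feasible bet determined by earlier episodes. By \eqref{eq:evar}, $M_n$ is
a nonnegative supermartingale under every null law, and Ville's inequality gives (i).

From now on we work under $P$ and assume $\Kstar<\infty$. Put
$u=\max_{j\in S}\log(1/q^\star_j)$. Since $q^\star_jY_t(j)\le\E_{q^\star}Y_t\le1$,
\begin{equation}
\label{eq:range}
-\tfrac12\log t\ \le\ \log Y_t(j)\ \le\ u\qquad(j\in S).
\end{equation}
Let $g_t=\sum_{j\in S}P_j\log Y_t(j)$, so that $N_n=\log M_n-\sum_{t\le n}g_t$ is a
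martingale with $N_0=0$.

\smallskip\noindent\emph{Step 1: the drift.}
Let $t_0=\max(r_1,16)$, and for $t>t_0$ let $x_t=\hat p_t/P-1$ on $S$. Almost surely
$\hat p_t$ is supported in $S$, so $\sum_jP_jx_t(j)=0$. Call $t$ \emph{bad} if $t\le t_0$
or $\max_S|x_t|>t^{-1/4}$. If $t$ is not bad, the inequality $\log(1+x)\ge x-x^2$ for
$x\ge-\frac12$ gives
\begin{equation}
\label{eq:chi}
\KL(P\|\hat p_t)=-\sum_{j\in S}P_j\log(1+x_t(j))\le\max_Sx_t^2 ,
\end{equation}
which is at most $t^{-1/2}$. Lemma~\ref{lem:loss} then yields
\[
g_t\ \ge\ \log(1-t^{-1/2})+\Kstar-t^{-1/2}\ \ge\ \Kstar-3t^{-1/2}.
\]
At bad times we use \eqref{eq:range} instead. Summing, for all $n$,
\begin{equation}
\label{eq:drift}
\sum_{t\le n}g_t\ \ge\ n\Kstar-6\sqrt n-D,\qquad\text{where}\quad
D=\sum_{t\text{ bad}}\bigl(\Kstar+\tfrac12\log t\bigr).
\end{equation}
For $t>t_0$ the refit after $n_t$ comes no earlier than $t$, so
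$t\le\gamma n_t+1\le2\gamma n_t$. Chernoff's bound for each leaf of $S$ shows that $t$ is
bad with probability at most $2|S|e^{-P_{\min}\sqrt t/(6\gamma)}$. Hence
\begin{equation}
\label{eq:C}
u+\E_PD\ \le\ C:=u+\sum_{t\ge1}\bigl(\Kstar+\tfrac12\log t\bigr)
\Bigl(\1\{t\le t_0\}+2|S|e^{-P_{\min}\sqrt t/(6\gamma)}\Bigr)<\infty .
\end{equation}

\smallskip\noindent\emph{Step 2: the almost-sure rate.}
By \eqref{eq:range}, the $t$-th increment of $N$ is at most $u+\frac12\log t$ in absolute
value, so $N_n/n\to0$ almost surely. Also $D<\infty$ almost surely, and $g_t\le\Kstar$ by
Theorem~\ref{thm:duality}. So \eqref{eq:drift} gives (ii).

\smallskip\noindent\emph{Step 3: optional stopping.}
For an integer $k\ge1$, let $\sigma=\min(\tau_\delta,k)$ and $v=\E_P\sigma$. Since
$M_{\sigma-1}<1/\delta$, \eqref{eq:range} gives $\log M_\sigma\le L+u$. By
$\E_PN_\sigma=0$, \eqref{eq:drift} and Jensen's inequality,
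\begin{equation}
\label{eq:stop}
L+u\ \ge\ \E_P\sum_{t\le\sigma}g_t\ \ge\ \Kstar v-6\sqrt v-\E_PD .
\end{equation}
Thus $\Kstar v-6\sqrt v\le L+C$. Solving this quadratic inequality gives
$\sqrt v\le\sqrt{(L+C)/\Kstar}+6/\Kstar$. Letting $k\to\infty$ proves the upper bound in
(iii). The lower bound is Theorem~\ref{thm:lower}.
\end{proof}

To recover the form of Wang's Theorem~5.1(iii), insert
$6\sqrt v\le3\epsilon\Kstar v+3/(\epsilon\Kstar)$ into \eqref{eq:stop}. For every
$\epsilon\in(0,1/3)$ this gives
\[
\E_P\tau_\delta\le\frac{L+C+3/(\epsilon\Kstar)}{(1-3\epsilon)\Kstar}.
\]
The proof of the main theorem is complete.

\subsection{The second-order term}
\label{sec:second}

The remainder $\sqrt L$ is the cost of keeping the fraction $t^{-1/2}$ of the wealth
unstaked at episode $t$.

\begin{proposition}[The price of shrinkage]
\label{prop:second}
\leavevmode
\begin{enumerate}
\item[(i)] There is an instance with four leaves and $\Kstar=\log2$ on which, for every
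$\delta$, $\tau_\delta\ge L/\Kstar+\frac12\sqrt L$ almost surely.
\item[(ii)] If the certifier bets $Y_t=t^{-1}+(1-t^{-1})\hat Y_t$ instead, it remains
$\delta$-sound. Whenever $0<\Kstar<\infty$ it then satisfies
$\E_P\tau_\delta\le L/\Kstar+O(\log L)$ as $\delta\to0$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:second}.

\section{Conclusion}

Both optimization problems inside the plug-in certifier maximize an expected logarithm
over a convex set, and so does the problem that defines $\Kstar$. Their three first-order
conditions bound the certifier's loss by the KL error of the raw empirical law. This gives
Wang's main theorem with a remainder of the right order. We have not revisited the other
results of that paper, such as the high-probability wealth bound, the mixture and the
cushion certifier. The second half of its Conjecture~5.3, a $\log\log(1/\delta)$ lower
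bound for all sound certifiers, is also not addressed here.

\appendix

\section{Proof of Proposition~\ref{prop:second} (the price of shrinkage)}
\label{app:second}

\paragraph{Part (i).}
An episode consists of one action $a\in\{1,2\}$ and a reward $r\in\{0,1\}$. The logger is
uniform and the target plays action $1$. Let $P$ be uniform on $S=\{(1,1),(2,0)\}$. Every
$q\in\Qs$ has $\E_qX=q(1,1)-q(2,1)=q(S)-\frac12$. So every null law has
$\KL(P\|q)\ge-\log q(S)\ge\log2$, with equality for the uniform law on the four leaves.
Hence $\Kstar=\log2$.

The environments with constant reward $1$ and constant reward $0$ are null. They give mass
$\frac12$ to $(1,1)$ and to $(2,0)$ respectively. By \eqref{eq:evar}, every feasible bet is
therefore at most $2$ on $S$. So $Y_t\le2-t^{-1/2}$ on $S$, and almost surely
\[
\log M_n\le n\log2-\tfrac12\sum_{t\le n}t^{-1/2}\le n\Kstar-\tfrac12\sqrt n .
\]
Stopping at time $n$ thus requires $n\Kstar\ge L+\frac12\sqrt n$. Since $\Kstar<1$, this
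forces $n\ge L$ and then $n\ge L/\Kstar+\frac12\sqrt L$.

\paragraph{Part (ii).}
Soundness is proved as before. Keep the notation of the proof of
Theorem~\ref{thm:plugin}, now for the new bets. The loss $d_t=\Kstar-g_t$ lies in
$[0,\Kstar+\log t]$. For $t>t_0$ put $\xi_t=\max_S|x_t|$. Inequality \eqref{eq:chi} holds
whenever $\xi_t\le\frac12$, so Lemma~\ref{lem:loss} gives
\[
d_t\le2/t+\xi_t^2+(\Kstar+\log t)\,\1\{\xi_t>\tfrac12\}.
\]
A binomial variable with $n$ trials has fourth central moment at most $n^2$, so
$\E_P\xi_t^4=O(t^{-2})$. By Chernoff's bound, $P(\xi_t>\frac12)$ decays exponentially in
$t$. Hence there is a constant $c$, independent of $\delta$, with $\E_Pd_t^2\le c^2/t^2$
for all $t\ge1$.

Let $\sigma=\min(\tau_\delta,k)$ and $v=\E_P\sigma\ge1$. By the Cauchy--Schwarz and Markov
inequalities,
\[
\E_P\sum_{t\le\sigma}d_t\le\sum_{t\ge1}\frac ct\sqrt{P(\sigma\ge t)}
\le\sum_{t\le\lceil v\rceil}\frac ct+\sum_{t>\lceil v\rceil}\frac{c\sqrt v}{t^{3/2}}
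\le c\,(4+\log v).
\]
The first inequality of \eqref{eq:stop} is unchanged, so $\Kstar v\le L+u+c(4+\log v)$.
This gives $v=O(L)$ uniformly in $k$. Substituting back gives
$v\le L/\Kstar+O(\log L)$, and we let $k\to\infty$. \qed

\end{document}
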